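# Exact Learning of Unions of Boxes in Time Subexponential in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of $m$ axis-parallel boxes in $\{1,\dots,n\}^d$ is described by $K=2md\lceil\log n\rceil$ bits. Put $c=2+d/\log K$. We show that such a union can be exactly identified, from equivalence queries alone, in expected time $K^{O(c^{1/3}\log^{4/3}c)}$. This replaces the $m^{\Theta(d)}$ term in the running time of Bshouty, Goldberg, Goldman, and Mathias.

Next, we give a deterministic algorithm whose hypotheses are unions of boxes and whose running time is $K^{O(\sqrt c\log c)}$. For such algorithms the exponent is optimal up to the factor $\log c$.

Finally, for every fixed $\delta>0$ we obtain the nearly optimal bound of $O(K^{1+\delta})$ equivalence queries in time $K^{O(1)}c^{O(d)}$. All three algorithms rest on an on-line reduction of the domain to grids with only $c^{O(1)}$ values per axis.

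**Key words.** exact learning, equivalence queries, unions of boxes, range trees

## 1. Introduction

Let $\bigcup_{\le m}\mathrm{BOX}_n^d$ be the class of unions of at most $m$ axis-parallel boxes in $\{1,\dots,n\}^d$, where $n\ge2$. The main theorem of Bshouty, Goldberg, Goldman, and Mathias [10] identifies any member of this class with $md+1$ equivalence queries and $O((4m)^d+md(\log n+d))$ time and membership queries. Their learner labels every cell of the arrangement formed by the sides of the target, so $d$ appears in the exponent of $m$. We study how far this dependence can be reduced. Throughout,
$$K=2md\lceil\log n\rceil,\qquad c=2+\frac{d}{\log K}.$$

Our main result (Theorem 5) is an algorithm that makes no membership queries and achieves exact identification in expected time
$$K^{O(c^{1/3}\log^{4/3}c)}.$$
The exponent thus falls from $d$ to roughly $(d/\log K)^{1/3}$. When $m$ and $\log n$ are polynomial in $d$, the time is $2^{O(d^{1/3}\log^2d)}$. This is the bound that Klivans and Servedio [16] obtained for DNF formulas, which are the special case $n=2$.

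The queries of [10] can be written as unions of boxes. We can keep this property, and also remove the randomness, at a cost of $K^{O(\sqrt c\log c)}$ time (Theorem 4). A known adversary argument shows that the square root is then necessary. Both of our time bounds are at most $2^{\varepsilon d}K^{O_\varepsilon(1)}$ for every $\varepsilon>0$.

These two algorithms may make as many queries as they take steps. A third (Theorem 2) makes only $O(K^{1+\delta})$ equivalence queries in every dimension, against a lower bound of $\Omega(K)$. It runs in time $K^{O(1)}c^{O(d)}$. Hence for $d=O(\log m)$ we get polynomial time and a nearly optimal number of queries together. Polynomial time alone in this range was posed as an open problem in [10, section 10].

Sections 2–4 give the model, earlier work, and definitions. Section 5 contains the reduction to coarse grids. Section 6 uses it to save queries, and section 7 uses it to save time. Section 8 treats known slopes and lies, and section 9 lists open problems.

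## 2. Learning model

We work in Angluin's model [2]. The learner knows $m$, $n$, and $d$ and must identify a target $g$. An *equivalence query* submits a hypothesis. The teacher answers "yes" if it equals $g$, and otherwise returns a point on which the two differ. This *counterexample* is positive or negative according to its label under $g$. A *membership query* returns the label of a chosen point.

Learning ends with the answer "yes." The teacher is adversarial and may see all past coin tosses of the learner. We count operations on machine words; counting bit operations would not change our final bounds.

## 3. Previous work

For constant $d$, equivalence queries alone suffice for polynomial time [10, 12]. Maass and Warmuth [18] learn $\bigcup_{\le m}\mathrm{BOX}_n^d$ with $O(K)$ equivalence queries in time $K^{O(d)}$. Markgraf, Stan, and Lin [19] treat unbounded integer domains, again for fixed $d$. One can also cut each box into dyadic boxes and apply Littlestone's Winnow [17], which costs a factor $(\log n)^{O(d)}$.

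In high dimension, Beimel and Kushilevitz [6] learn three subclasses in polynomial time: unions of $O(\log d)$ boxes, of disjoint boxes, and of boxes with $O(1)$ relevant coordinates. Atıcı and Servedio [4] allow $O(\log(d\log n)/\log\log(d\log n))$ relevant coordinates per box. Their learner uses membership queries and only approximates the target under the uniform distribution.

More is known for $n=2$. Klivans and Servedio [16] learn DNF from equivalence queries in time $2^{O(d^{1/3}\log d\log m)}$. Hellerstein et al. [15] learn polynomial-size DNF with DNF hypotheses in time $2^{\tilde O(\sqrt d)}$, which is essentially optimal. Alman et al. [1] use membership queries and adaptively chosen features to reach $\mathrm{poly}(d)2^{\tilde O(\sqrt m)}$. Writing coordinates in binary does not transfer these bounds to boxes, since one box may then require $(\log n)^{\Omega(d)}$ terms.

We borrow several ideas.

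- The tree of section 5 is an on-line relative of the range tree [7]. Counting its nodes by a binomial coefficient goes back to Monier [20]; see also [9]. Bisecting in response to counterexamples appears in [10].
- Using a few sample points to settle most coordinates is the idea of the disjointness protocol of Babai, Frankl, and Simon [5]. To use it on adversarial sequences, we choose a time scale as in selective prediction [13, 21].
- Balancing such a step against a square-root saving gives the exponent $1/3$ in [16] and, for quantum communication, in [8].

## 4. Preliminaries

Logarithms are binary, and $[M]=\{0,\dots,M-1\}$. Put $D=2d$ and $L_0=\lceil\log n\rceil$. Then
$$K=mDL_0,\qquad D\le2c\log K,\qquad \log c=O(\log K).$$

We identify an instance $y$ with the point $(y_1-1,\dots,y_d-1,n-y_1,\dots,n-y_d)$ of $[2^{L_0}]^D$. Every box is then a set $\{x:x\ge a\}$ in the coordinatewise order, and we call $a$ its *corner*. Conversely, every corner defines a box, possibly empty. The *meet* of a set of points is their coordinatewise minimum.

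A *grid* is a product $G=G_1\times\dots\times G_D$ with $0\in G_i\subseteq[M]$. Its *side* is $\max_i|G_i|$. We write $\lfloor x\rfloor_G$ for the greatest point of $G$ that is $\le x$, and $\lceil a\rceil_G$ for the least point of $G$ that is $\ge a$, if there is one. The grid *certifies $x$ for $a$* if $\lfloor x\rfloor_G\ge a$. Equivalently, $\lceil a\rceil_G$ exists and is $\le x$.

Fix a horizon $T$. A *stream* is a sequence $X=(x_1,x_2,\dots)$ of at most $T$ points, and $X_{<t}$ is its prefix before $x_t$.

**Definition 1.** An *$(M,q,p,w)$-scheme* computes from each stream $X$ in $[M]^D$, in time $w|X|$, a list $F(X)$ of grids of side at most $q$. In particular $|F(X)|\le w|X|$. For every $a\in[M]^D$ there must exist sets $F_a(X)\subseteq F(X)$ with the following properties.

1. $|F_a(X)|\le p$, and $F_a(X)$ can only grow when $X$ is extended.
2. In every stream, there are at most $p$ indices $t$ such that $x_t\ge a$ and no grid of $F_a(X_{<t})$ certifies $x_t$ for $a$.

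The sets $F_a(X)$ are used only in the analysis. Returning the full grid on every nonempty stream is a $(q,q,1,O(Dq))$-scheme, which we call *trivial*.

## 5. Reducing the domain to coarse grids

### 5.1. The construction

Let $L,h\ge1$ and $s\ge2$ be integers with $s^h\ge T$, and put $b=Ls$. Given an *inner* $(M,q,p,w)$-scheme with $M\ge b$, we build a scheme on $[2^L]^D$.

A *splitter* with axis $i$ and patience $\tau$ maintains a partition of $[2^L]$ into dyadic intervals, called *slabs*. Each slab has a counter and a list of points, its *history*. Initially there is one slab, with counter zero and empty history. On reading $x$, the splitter finds the slab containing the $i$th coordinate of $x$.

- If this slab is a singleton, nothing happens.
- Otherwise $x$ is appended to its history and its counter is incremented. If the counter reaches $\tau$, the slab is replaced by its two halves. Each half gets counter zero and a copy of the whole history.

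We say that $x$ is *tied* with a value $\alpha$ if, just before $x$ is read, its $i$th coordinate and $\alpha$ lie in the same nonsingleton slab. Two facts follow from the rules.

**(S1)** The history of the slab containing $\alpha$ is exactly the sequence of points tied with $\alpha$ so far. This slab changes at most $L$ times, so the history has at most $L\tau$ points.

**(S2)** Reading $t$ points causes at most $t/\tau$ splits. Each split duplicates at most $L\tau$ entries, so the histories have total length at most $(L+1)t$.

For a stream $X$ we now define a tree. Each node $v$ has a type $(i,j)$ and a subsequence $X_v$ of $X$. Points keep their indices in $X$. The root has type $(1,1)$ and sequence $X$, and nodes with $i=D+1$ are leaves. A node with $i\le D$ runs a splitter with axis $i$ and patience $s^{h-j}$ on $X_v$. It has the following children:

- a *forward child*, of type $(i+1,j)$, with sequence $X_v$;
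- if $j<h$, a *tie child* of type $(i,j+1)$ for each final slab, whose sequence is the history of that slab.

By (S1) and $T\le s^h$, a node of type $(i,j)$ has at most $Ls^{h-j+1}$ points. By (S2), its splitter has at most $b$ slabs just before reading any of them.

The path to a leaf $v$ takes exactly one forward step out of a node with axis $i$. We call the splitter of that node the *$i$th splitter of $v$*. With each $x_t$ in $X_v$ we associate the grid whose $i$th factor consists of the left endpoints of the slabs of the $i$th splitter, just before it read $x_t$. These grids have side at most $b$ and only grow with $t$. Hence at most $Db$ distinct grids occur at $v$.

Each distinct grid $H$ starts a *run*:

1. Take all points of $X_v$ from the first occurrence of $H$ onward.
2. Round them down to $H$, and replace each coordinate by its rank in $H_i$, counted from zero.
3. Apply the inner scheme to this stream.
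4. Translate the resulting grids from ranks back to values, dropping ranks that do not occur in $H$.

The list $F(X)$ consists of the grids produced by all runs at all leaves.

### 5.2. Analysis

**Lemma 1.** *The construction is a $(2^L,q,\gamma p,O(\gamma(Db)^2w))$-scheme, where*
$$\gamma=3hL(L+1)^{h-1}\binom{D+h}{h}.$$

*Proof.* Describe each path from the root by a word in the letters "forward" and "tie." Put $B=\binom{D+h-1}{h}$. Counting lattice paths, there are

- $\binom{D+h}{h}-1$ words leading to internal nodes,
- $B$ words leading to internal nodes with $j=h$, and
- $\binom{D+h-1}{h-1}=hB/D$ words leading to leaves.

By (S2), the sequences of the nodes with a given word have total length at most $(L+1)^{h-1}|X|$. Thus $\sum_v|X_v|\le\gamma|X|$. An entry of $X_v$ takes part in at most $Db$ runs and costs $O(Db+w)$ in each. This dominates the cost of the splitters and gives the time bound.

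Now fix $a$. An *$a$-node* is a node whose path takes every tie step on axis $i$ through the slab containing $a_i$. There is exactly one for each word. By (S1), extending $X$ only extends the sequence of each $a$-node.

Cut the sequence of an $a$-leaf into *phases*. A phase is a maximal stretch in which, for every $i$, the slab containing $a_i$ in the $i$th splitter stays the same, as observed just before each point is read. There are at most $DL+1$ phases. The grid $H$ at the beginning of a phase is new at this leaf, so it starts a run.

If $\lceil a\rceil_H$ exists, let $\hat a$ be its vector of ranks. Take the set that Definition 1 provides for $\hat a$ in this run, and translate it back to values. Let $F_a(X)$ be the union of these sets over all $a$-leaves and phases. It only grows with $X$, and its size is at most
$$(hB/D)(DL+1)p\le2hLBp.$$

To verify property 2, route each $x_t\ge a$ down from the root. At a node with axis $i$, it moves forward unless it is tied with $a_i$. If it is tied and $j<h$, it moves to the tie child for $a_i$, whose sequence contains it by (S1). If it is tied and $j=h$, we discard it. The patience for $j=h$ is one, so at most $LB$ points are discarded.

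Every other $x_t\ge a$ reaches an $a$-leaf, in a phase that began with some grid $H$. For each $i$, it is not tied with $a_i$ in the $i$th splitter of this leaf. So either the slab of $a_i$ is $\{a_i\}$, or $x_{t,i}$ lies to the right of that slab. The slab has not changed since the phase began, so in both cases $H_i$ meets $[a_i,x_{t,i}]$.

Hence $\hat a$ exists, and the rank vector of $\lfloor x_t\rfloor_H$ is $\ge\hat a$. By property 2 of the inner scheme, all but $p$ such points of the phase are certified for $a$ by a grid in $F_a(X_{<t})$. The total number of exceptions is at most $LB+2hLBp\le\gamma p$. ∎

We apply the lemma repeatedly, squaring the number of values per axis each time. The logarithms of the losses decrease geometrically.

**Theorem 1.** *Fix $0<\eta<1$. There is a power of two $q=c^{O(1)}$ such that, for every power of two $T\ge K$, there is a $(2^{L_0},q,p,w)$-scheme with*
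$$mp\le5KT^\eta\qquad\text{and}\qquad w=T^{O(1)}.$$
*The implied constants depend only on $\eta$.*

*Proof.* Let $\ell\ge16$ be the least power of two with $64\log(c\ell)\le\eta\ell$, and put $q=2^\ell$. Then $\ell=O(\log c)$. Write $T=2^\lambda$, and let $L_1$ be the power of two with $2\lambda\le L_1<4\lambda$.

Starting from the trivial scheme, apply Lemma 1 for $L=2\ell,4\ell,\dots,L_1$ with
$$s=2^{L/4},\qquad h=\lceil4\lambda/L\rceil\le8\lambda/L.$$
There are no such stages if $L_1\le\ell$. Each stage is valid because $b=L2^{L/4}\le2^{L/2}$.

Since $D/h\le cL/2$, we have $\binom{D+h}{h}\le(ecL)^h$. As $L\ge32$, it follows that
$$\gamma\le(3L)^h(2L)^h(ecL)^h\le(cL)^{4h}.$$
The product $\Gamma$ of the factors $\gamma$ therefore satisfies
$$\log\Gamma\le\frac{32\lambda}{\ell}\sum_{j\ge1}\frac{\log(c\ell)+j}{2^j}\le\frac{64\lambda\log(c\ell)}{\ell}\le\eta\lambda.$$

The scheme now handles at least $T^2\ge L_0T$ values per axis. Apply Lemma 1 once more with $L=L_0$, $s=T$, and $h=1$. Here $\gamma=3L_0(D+1)\le5DL_0$, which gives the bound on $p$.

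It remains to bound $w$. There are $O(\lambda)$ stages before the last, and each has $D\le\gamma$. Over these stages, the product of the $\gamma$'s is at most $T$ and the product of the $b$'s is at most $2^{L_1}\le T^4$. The trivial scheme and the last stage each contribute $T^{O(1)}$. ∎

## 6. Learning with a nearly optimal number of queries

### 6.1. The equivalence query algorithm

Fix $0<\delta\le1$. Use Theorem 1 with $\eta=\delta/4$. Let $T$ be the least power of two that is at least $AK^{1+\delta}$, where $A$ is a large constant depending on $\delta$. Put $N=wT^2q^D$.

The algorithm FEW-QUERIES runs Winnow [17] on a growing set of corners. Let $X$ be the stream of positive counterexamples so far. It repeats the following steps.

1. Give weight $1$ to each point of each grid in $F(X)$ that has not been given a weight before.
2. Query the hypothesis that accepts $x$ if the corners $z\le x$ have total weight at least $N$.
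3. On a negative counterexample $x$, set the weights of all $z\le x$ to zero. On a positive one, double them and append $x$ to $X$.

### 6.2. Analysis

**Theorem 2.** *For every fixed $\delta>0$, a deterministic algorithm exactly identifies any $g\in\bigcup_{\le m}\mathrm{BOX}_n^d$ with $O(K^{1+\delta})$ equivalence queries and no membership queries, in time $K^{O(1)}c^{O(d)}$. The implied constants depend only on $\delta$.*

*Proof.* If $d>K^{\delta/4}$, then $K\le c^{O(1)}$, and the algorithm of [18] quoted in section 3 meets both bounds. Otherwise use FEW-QUERIES.

Let $a$ be a target corner. A corner $z\ge a$ is never set to zero. It is doubled at most $\lceil\log N\rceil$ times, because doubling occurs only when its weight is below $N$. All but $p$ of the positive counterexamples $x_t\ge a$ double some $\lceil a\rceil_G$ with $G\in F_a(X)$, and there are at most $p$ such corners. Thus, as long as $|X|\le T$,
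$$|X|\le mp(1+\lceil\log N\rceil)=O(KT^{\delta/4}d\log T)=O(T^{1-\delta/8}\log T).$$
Here we used $Kd\le K^{1+\delta/4}\le T^{1-3\delta/8}$. For large $A$ the right side is less than $T$, so $X$ never reaches the horizon.

New corners contribute total weight at most $N$. A positive counterexample adds less than $N$, and a negative one removes at least $N$. There are therefore at most $|X|+1$ negative counterexamples. The running time is polynomial in $N=K^{O(1)}c^{O(d)}$. ∎

For $d\ge2$ and $n\ge m$, any deterministic learner that uses only equivalence queries needs $\Omega(K)$ of them. To see this, place one box $\{j\}\times\prod_{i\ge2}[a_{ji},n]$ in each slice $j\le m$. The label of $(j,n,\dots,v,\dots,n)$, with $v$ on axis $i$, depends only on $a_{ji}$. The teacher can therefore force $m(d-1)$ separate binary searches.

Membership queries remove $n$ from the number of counterexamples, by the method of [10] and [6].

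**Corollary 3.** *For every fixed $\delta>0$, exact identification is possible with $O((md)^{2+\delta})$ equivalence queries and $O((md)^{2+\delta}+md\log n)$ membership queries, in time $K^{O(1)}(2+d/\log(2md))^{O(d)}$.*

*Proof.* Work in the original coordinates. Call $v$ a *cut* on axis $i$ if some target box begins at $v$ or ends at $v-1$ on that axis. Maintain sets $V_i$ consisting of $1$ and the cuts found so far, and let $\rho(y)$ be $y$ rounded down to $\prod_iV_i$. In ranks, the restriction of $g$ to this product is a union of at most $m$ boxes in $\{1,\dots,2m+1\}^d$. Run Theorem 2 on it with $\delta/2$, extending hypotheses through $\rho$.

On a counterexample $y$, query $\rho(y)$. If the labels agree, pass $\rho(y)$ to the simulated learner. Otherwise, binary search along a monotone lattice path from $\rho(y)$ to $y$ finds adjacent points with different labels, using $O(\log(dn))$ queries. They reveal a cut $v$ with $\rho(y)_i<v\le y_i$, which must be new. Add it and restart. There are at most $2md$ restarts. ∎

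## 7. Learning in time subexponential in the dimension

We can no longer afford to list all $q^D$ points of a grid. Instead we list meets of a few earlier counterexamples. Write
$$\operatorname{viol}(x,z)=|\{i:x_i<z_i\}|.$$

### 7.1. Predicting a point from earlier points

Let $r\ge2$ be a power of two, and put $J=\lceil32\ln(eqr)\rceil$ and $u=r^J$. Write each index $t\in[u]$ in binary as $\log r$ blocks of $J$ bits. Number the blocks $0,1,\dots$ from the most significant.

For a position at which $t$ has a $1$, the corresponding *source* is the set of indices that have a $0$ there and agree with $t$ on all more significant bits. All these indices are less than $t$. A *plan* for $t$ chooses one such position in each block. It then draws $8\cdot2^j$ independent uniform indices from the source chosen in block $j$. A plan draws fewer than $8r$ indices, and each $t$ has at most $J^{\log r}\le u$ plans.

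**Lemma 2.** *Let $y_0,\dots,y_{u-1}$ be points of a grid of side at most $q$. For some $t$ and some plan for $t$, the meet $z$ of the drawn points satisfies $\mathbf E\operatorname{viol}(y_t,z)\le D/r$.*

*Proof.* We fix the bits of $t$ and the positions of the plan one block at a time. After $j$ blocks, let $z$ be the random meet of the points drawn so far. For $j=0$, let it be the top point of the grid. Let the remaining bits of $t$ and an axis $i$ be uniform and independent of the draws. We maintain
$$\Pr[y_{t,i}<z_i]\le\pi:=2^{-j}.$$
This is trivial for $j=0$ and proves the lemma for $j=\log r$.

Put $\xi=\min(y_{t,i},z_i)$. It equals $z_i$ except with probability at most $\pi$. Its conditional entropy in nats therefore satisfies
$$\operatorname{Ent}(\xi\mid i,z)\le\pi\ln(e/\pi)+\pi\ln q\le\pi\ln(eqr).$$
Let $\beta_1,\dots,\beta_J$ be the bits of the next block. By the chain rule, some position $\nu$ has mutual information
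$$I(\xi;\beta_\nu\mid i,z,\beta_{<\nu})\le\pi/32.$$

Given $(i,z,\beta_{<\nu})$, let $P$ and $Q$ be the laws of $\xi$ when $\beta_\nu=0$ and $\beta_\nu=1$, and let $R=(P+Q)/2$. The information above is the expectation of $\frac12\mathrm{KL}(P\|R)+\frac12\mathrm{KL}(Q\|R)$. The standard inequality $\mathrm{KL}(P\|R)\ge\|\sqrt P-\sqrt R\|_2^2$ and the triangle inequality bound this below by $\frac14\|\sqrt P-\sqrt Q\|_2^2$. Hence
$$\mathbf E\|\sqrt P-\sqrt Q\|_2^2\le\pi/8.$$

Set $\beta_\nu=1$, draw $8/\pi$ indices from the source at this position, and let $z'$ be the new meet. Given $(i,z,\beta_{<\nu})$, the value $z'_i$ is the minimum of $8/\pi$ independent samples from $P$, and $\xi$ is an independent sample from $Q$.

Let $f(\zeta)$ be the conditional probability that $\zeta<z'_i$. By symmetry among $1+8/\pi$ samples from $P$, we have $\mathbf E_Pf\le\pi/8$. Since $Q\le2P+2(\sqrt P-\sqrt Q)^2$ pointwise,
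$$\Pr[y_{t,i}<z'_i]\le\mathbf E[\mathbf E_Qf]\le\frac\pi4+\frac\pi4=\frac\pi2.$$
By averaging, the other bits of the block can be fixed so that this bound still holds. ∎

For the rest of this section, $r\le c^{O(1)}$ and we use Theorem 1 with $\eta=1/2$. Recall that $q$, and hence $u$, does not depend on the horizon. Let $T$ be the least power of two that is at least $(80Ku)^2$. Since $\log u=O(\log^2c)$,
$$mpu\le T/16,\qquad\log T=O(\log K\log c).\tag{7.1}$$
Put $k=\lfloor2D/r\rfloor$ and $\sigma=D\log q+1$.

Let $C(X)$ be the set of pairs $(G,z)$ in which $G\in F(X)$ and $z$ is the meet of between $1$ and $8r$ points $\lfloor x\rfloor_G$ with $x\in X$. This set can be listed in time $T^{O(r)}$. A pair *nearly covers $x$ for $a$* if $G$ certifies $x$ for $a$ and $\operatorname{viol}(x,z)\le k$. Note that $\operatorname{viol}(x,z)=\operatorname{viol}(\lfloor x\rfloor_G,z)$, because $z\in G$.

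**Lemma 3.** *For every corner $a$ there are sets $C_a(X)\subseteq C(X)$, each consisting of at most $pu\sigma$ pairs $(G,z)$ with $z\ge a$, that have the following property. Call $x_t$ missed for $a$ if $x_t\ge a$ and no pair of $C_a(X_{<t})$ nearly covers it for $a$. Then every stream has at most $pu$ missed points.*

*Proof.* We define the sets along the stream, making all choices by a fixed rule. Each grid $G\in F_a(X)$ carries a list $Y_G$, initially empty. If $x_t$ is missed but is certified by some $G\in F_a(X_{<t})$, append $\lfloor x_t\rfloor_G$ to $Y_G$ for one such $G$. All entries of these lists are $\ge a$.

Consider a plan for the index $|Y_G|$, applied to the list $Y_G$. Call $y\in G$ *likely* if the resulting meet $z$ has $\operatorname{viol}(y,z)\le k$ with probability at least $1/2$. Since $q^D2^{-\sigma}<1$, there are $\sigma$ outcomes $z$ such that every likely $y$ has $\operatorname{viol}(y,z)\le k$ for one of them. Let $C_a(X)$ consist of these pairs $(G,z)$, over all $G\in F_a(X)$ and all plans.

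Suppose that some $Y_G$ reached length $u$. By Lemma 2 and Markov's inequality, one of its entries was likely for some plan just before it was appended. The corresponding point was then not missed, a contradiction. Hence at most $p+p(u-1)$ points are missed. ∎

### 7.2. Unions of boxes as hypotheses

In the algorithm BOX-HYPOTHESES, $r$ is the least power of two that is at least $\sqrt c$, and $X$ is the stream of positive counterexamples. It repeats the following steps.

1. For each $(G,z)\in C(X)$, list all points of $G$ that differ from $z$ in at most $k$ coordinates.
2. Delete each listed corner whose box contains a negative counterexample received so far.
3. Query the union of the boxes of the remaining corners.

**Theorem 4.** *BOX-HYPOTHESES exactly identifies any $g\in\bigcup_{\le m}\mathrm{BOX}_n^d$ in time $K^{O(\sqrt c\log c)}$. It is deterministic, makes only equivalence queries, and uses unions of boxes as hypotheses.*

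*Proof.* Let $a$ be a target corner, and suppose that $(G,z)\in C_a(X)$ nearly covers $x$ for $a$. The meet of $z$ and $\lfloor x\rfloor_G$ is listed in step 1 and lies between $a$ and $x$. It survives step 2, so the hypothesis accepts $x$.

Every positive counterexample is therefore missed for some target corner. By Lemma 3 and (7.1), there are at most $T/16$ of them. Between two positive counterexamples, each negative one deletes a listed corner. The list has length at most $T^{O(r)}(eqr)^{2D/r}$, whose logarithm is
$$O\big(r\log K\log c+(D/r)\log c\big)=O(\sqrt c\,\log c\,\log K).\qquad∎$$

The next observation is Angluin's approximate fingerprint argument [3] with explicit parameters; compare [15]. We include it only to show that Theorem 4 is nearly tight. When $\log n\le m^{O(1)}$, its bound is $K^{\Omega(\sqrt c)}$.

**Observation 1.** *Let $m\ge2$ and $4\log m\le d\le m/\log m$, and put $\mu=\sqrt{d\log m}$. No deterministic learner identifies every target using only $2^{\mu/8}$ equivalence queries, each a union of at most $2^{\mu/8}$ boxes.*

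*Proof.* The assumptions give $8\le2\log m\le\mu\le\min(d/2,\sqrt m)$. Restrict counterexamples to $\{1,2\}^d$, viewed as a Boolean cube. Draw a monotone target with $m$ terms, each the conjunction of $\lfloor\mu\rfloor$ independent uniform variables.

If a hypothesis accepts a point with at most $d/2$ ones, answer with that point. The target accepts it with probability at most $m2^{-\lfloor\mu\rfloor}\le2^{1-\mu/2}$.

Otherwise every satisfiable term of the hypothesis has more than $d/2$ positive literals. Greedily choose at most $\mu/8+1\le\mu/4$ variables that meet the positive literals of every such term. Answer with the point that is zero exactly on these variables, which the hypothesis rejects. Each target term accepts it with probability at least $(1-\mu/(4d))^{\mu}\ge m^{-1/2}$. The target thus rejects it with probability at most $e^{-\sqrt m}\le2^{1-\mu/2}$.

These answers do not depend on the target. By a union bound, all of them are valid for some target. ∎

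### 7.3. The faster algorithm

BOX-HYPOTHESES guesses all $k$ exceptional coordinates. We now handle them with a polynomial instead. We use the following result of Buhrman, Cleve, de Wolf, and Zalka [11], in its symmetrized form. For $k\ge1$ and $0<\varepsilon\le1/3$, there is a real polynomial $\Phi$ of degree at most $\min\{k,O(\sqrt{k\log(1/\varepsilon)})\}$ with
$$|\Phi(0)-1|\le\varepsilon,\qquad|\Phi(j)|\le\varepsilon\quad(j=1,\dots,k).$$
For $k=0$ we take $\Phi=1$.

Let $r$ be the least power of two that is at least $(c\log c)^{1/3}$. Put $\varepsilon=1/(4T\sigma)$, so that $\log(1/\varepsilon)=O(\log T)$. For a suitable absolute constant $A'\ge1$, the degree of $\Phi$ is at most
$$\Delta=\min\Big\{D,\ \Big\lceil A'\sqrt{(D/r)\log T}\,\Big\rceil\Big\}.$$

The *features* of a stream $X$ are the constant $1$ and the functions
$$x\longmapsto\mathbf 1[\operatorname{viol}(x,z)\le k]\prod_{i\in S}\mathbf 1[x_i<\theta_i],$$
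where $(G,z)\in C(X)$, $|S|\le\Delta$, and $\theta_i\in G_i$. Let $\psi(x)$ be the vector of features. Its dimension is at most
$$N=1+wT^{8r+1}(eDq/\Delta)^\Delta.$$
Put $W=2^{\Delta+3}T\sigma$ and $Z=\lceil4N^2W^2\rceil$.

The algorithm FAST-LEARN starts with $X$ empty and repeats the following round until the teacher answers "yes."

1. Compute the features of $X$ and set $\omega=0$.
2. Make $Z$ Perceptron steps. In each, query the hypothesis $\mathbf 1[\langle\omega,\psi(x)\rangle>0]$. Add $\psi(x)$ to $\omega$ for a positive counterexample $x$, and subtract it for a negative one.
3. Append to $X$ one of these $Z$ counterexamples, chosen uniformly at random.
4. If $|X|=T$, reset $X$ to the empty stream.

Only one point per round enters $X$. This keeps the number of meets small, although the number of counterexamples is large.

### 7.4. Analysis

The next lemma uses the standard analysis of the Perceptron on nonseparable data; see [14].

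**Lemma 4.** *If step 2 is completed, then at least $Z/8$ of its counterexamples would be missed for some target corner if appended to $X$.*

*Proof.* Let $a$ be a target corner and let $(G,z)\in C_a(X)$. Then $a'=\lceil a\rceil_G$ exists and $a\le a'\le z$. Define
$$f_{a,G,z}(x)=\mathbf 1[\operatorname{viol}(x,z)\le k]\,\Phi(\operatorname{viol}(x,a')).$$
Since $\operatorname{viol}(x,a')\le\operatorname{viol}(x,z)$, this function is everywhere within $\varepsilon$ of the indicator of
$$\{x:\operatorname{viol}(x,z)\le k,\ x\ge a'\}.$$
This set contains no negative instance. It contains every point that $(G,z)$ nearly covers for $a$.

Write $\Phi(j)=\sum_l\alpha_l\binom jl$. The coefficient $\alpha_l$ is the $l$th finite difference of $\Phi$ at zero, and $l\le k$, so $|\alpha_l|\le2^{l+1}$. Moreover,
$$\binom{\operatorname{viol}(x,a')}{l}=\sum_{|S|=l}\ \prod_{i\in S}\mathbf 1[x_i<a'_i].$$
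Thus $f_{a,G,z}$ is a combination of features with coefficients of magnitude at most $2^{\Delta+1}$.

By Lemma 3 and (7.1), there are at most $T\sigma$ triples $(a,G,z)$. Summing over them gives
$$4\sum f_{a,G,z}(x)-2=\langle\omega^*,\psi(x)\rangle$$
for a vector with $\|\omega^*\|_2\le W\sqrt N$. The approximation errors in the sum total at most $1/4$. So this function is at most $-1$ on negative instances, at least $1$ on nearly covered points, and at least $-3$ everywhere.

Let $Z'$ count the positive counterexamples that are not nearly covered for any triple. Each of them would be missed. The final vector $\omega$ satisfies $\langle\omega^*,\omega\rangle\ge Z-4Z'$. Each update follows a mistake and so increases $\|\omega\|_2^2$ by at most $N$. Therefore
$$Z-4Z'\le W\sqrt N\cdot\sqrt{ZN}\le Z/2,$$
and $Z'\ge Z/8$. ∎

**Theorem 5.** *FAST-LEARN exactly identifies any $g\in\bigcup_{\le m}\mathrm{BOX}_n^d$ from equivalence queries alone, in expected time $K^{O(c^{1/3}\log^{4/3}c)}$.*

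*Proof.* Consider an attempt that begins with $X$ empty and ends with success or a reset. Let $R\le T$ be the number of points appended in it. The choice in step 3 is made after the teacher has supplied all $Z$ counterexamples. By Lemma 4, each appended point is therefore missed with conditional probability at least $1/8$.

By Lemma 3 and (7.1), at most $T/16$ points of an attempt are missed. Hence $\mathbf ER\le T/2$, and the attempt ends in a reset with probability at most $1/2$. This holds whatever happened earlier, so the expected number of attempts is at most two.

An attempt takes time polynomial in $N$ and $W$. By (7.1) and $D\le2c\log K$,
$$\Delta=O\Big(\log K\sqrt{(c\log c)/r}\Big)=O(r\log K).$$
Also $D/\Delta\le\sqrt{2cr}$, because $T\ge K$. It follows that
$$\log(NW)=O(r\log T+\Delta\log c)=O(r\log c\log K)=O(c^{1/3}\log^{4/3}c\,\log K).\qquad∎$$

## 8. Known slopes and lies

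Suppose that the target is a union of $m$ polytopes whose facet normals belong to a known set $S\subset\mathbb Z^d$. After a translation, the map $y\mapsto(\alpha\cdot y)_{\alpha\in S}$ turns each polytope into a box of dimension $|S|$. Each axis has at most $1+n\max_{\alpha\in S}\|\alpha\|_1$ values. Hypotheses pull back and counterexamples map forward, so Theorems 2, 4, and 5 apply with these parameters.

If the teacher may give $l$ false counterexamples, restart the algorithm of Theorem 2 or 4 whenever it exceeds its horizon, time bound, or query bound. Every abandoned run contains a lie, so the cost grows by a factor of at most $l+1$.

## 9. Concluding remarks

For the purposes of exact learning, the $n$ values on an axis can be replaced by $c^{O(1)}$ adaptively chosen ones. This gave time subexponential in the dimension and, by a separate algorithm, a nearly optimal number of equivalence queries.

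Three questions remain. First, we do not match the $md+1$ equivalence queries of [10], and we do not know whether that number is possible in time $f(d)K^{O(1)}$. Second, it would be good to derandomize Theorem 5 and to remove the factor $\log c$ from Theorem 4. Third, Observation 1 does not apply to general hypotheses or to learners with membership queries. For these, polynomial time for some $d=\omega(\log K)$ is not ruled out.
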